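\documentclass[letterpaper,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newenvironment{demo}{\par{\em Proof: }}{\qed\par\medskip}

\title{A short proof of the threshold formula for the two-rack storage model, with corrected coefficients for $k\le d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-rack model of distributed storage, any $k$ nodes must recover the file, and a failed node is rebuilt from $d$ helpers. Those in its own rack send $\tau$ times as much data as the others. Gast\'on, Pujol and Villanueva expressed the least storage per node allowed by the mincut condition in terms of a list $L$ of $k$ numbers.

We prove this formula for all parameters without looking for a worst sequence of failures. A suitable list exists because cuts have integer slopes, and the formula is then checked by one substitution. The values originally assigned to $L$ cannot be kept: a single failure refutes them whenever $\tau>1$ and $d_1+2\le k\le d$, where $d_1$ is the number of same-rack helpers in the first rack. We compute the correct values for $k\le d$ and racks of possibly different sizes.
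\end{abstract}

\section{Introduction}

A distributed storage system has to survive the loss of its nodes. It pays for this with redundant storage and with the traffic needed to rebuild each lost node. In \cite{Di}, Dimakis et al.\ determined the tradeoff between these two resources from the cuts of an information flow graph. In \cite{Ak}, Akhlaghi et al.\ extended it to a fixed division of the nodes into cheap and expensive ones.

In \cite{GPV}, Gast\'on, Pujol and Villanueva introduced the rack model, where a helper is cheap when it shares a rack with the node being rebuilt. Their main result, \cite[Theorem 1]{GPV}, gives the threshold function in terms of a list $L$. The proof appears in the longer version \cite{GPV2} and has two parts. The first seeks $k$ newcomers that minimize the mincut, which gives a mincut equation. The second tabulates this equation piece by piece, inverts the table, and rewrites its intervals in terms of the bandwidth.

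In \cite{So}, Sohn et al.\ found the mincut for any number of clusters of equal size when all surviving nodes help. In \cite{WWL,WWLS}, Wang et al.\ allowed fewer helpers outside the cluster. These proofs also seek a worst sequence of failures, optimizing first its order and then its distribution among the clusters.

Our main simplification is that the threshold formula needs no such search. The mincut equation follows from the fact that each cut is an affine function of the storage with an integer slope (Proposition~\ref{prop:list}). One substitution then gives the formula (Theorem~\ref{th:main}). These two arguments are the whole proof, and they use no earlier result.

One qualification is necessary. If $L$ is given the values stated in \cite[Proposition 1]{GPV}, the formula is false for $\tau>1$ and $d_1+2\le k\le d$. We prove it for the list that does describe the mincut, which is the role of $L$ in \cite{GPV}. Separately, we compute this list for $k\le d$ (Proposition~\ref{prop:values}).

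Section~\ref{sec:prev} recalls the earlier models. Section~\ref{sec:rack} contains the proofs and the extremal points of the tradeoff. Section~\ref{sec:an} gives the counterexample and compares the models, and Section~\ref{sec:con} concludes.

\section{Previous models}
\label{sec:prev}

\subsection{Basic model}

In \cite{Di}, a file of size $M>0$ is kept on $n$ nodes of capacity $\alpha$. We picture these nodes as occupying $n$ \emph{slots}. Nodes fail one at a time. The slot of a failed node is taken by a \emph{newcomer}, which downloads $\beta$ units from each of $d$ live nodes, its \emph{helpers}. After finitely many repairs, a data collector reads $k$ live nodes, where $1\le k\le n$.

Each such history has an \emph{information flow graph}. A node becomes two vertices joined by a \emph{storage arc} $v_{in}\to v_{out}$ of weight $\alpha$. A download becomes an arc from $v_{out}$ of the helper to $v_{in}$ of the newcomer, weighted by the amount sent. Arcs of infinite weight go from a source $S$ to $v_{in}$ of each original node, and from $v_{out}$ of each node read to a sink $DC$. A \emph{cut} divides the vertices into a side containing $S$ and a side containing $DC$. Its weight is the total weight of the arcs from the first side to the second. We only consider cuts of finite weight.

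Let $F(\alpha)$ be the infimum of the weights of all cuts, over all choices of failures, helpers and nodes read. The \emph{threshold function} $\alpha^*$ is the least $\alpha\ge0$ with $F(\alpha)\ge M$. These definitions are the same in every model below. In the basic model with $k\le d$, one has $F(\alpha)=\sum_{p=0}^{k-1}\min\{(d-p)\beta,\alpha\}$. Here $(d-p)\beta$ is what \cite{GPV} calls an \emph{income}: the amount that one node in a sequence of $k$ newcomers receives from nodes outside the sequence.

\subsection{Static cost model}

In \cite{Ak}, each newcomer has $d_1$ helpers in a fixed cheap set and $d_2=d-d_1$ helpers in a fixed expensive set. They send $\tau\beta_e$ and $\beta_e$ units each, respectively, with $\tau\ge1$. For $d_1<k\le d$, the function $F$ has the same form as before. The incomes, divided by $\beta_e$, are
\begin{equation}
\label{eq:static}
d-k+1,\ d-k+2,\ \ldots,\ d_2,\ d_2+\tau,\ \ldots,\ d_2+d_1\tau .
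\end{equation}

\section{Rack model}
\label{sec:rack}

The slots now form two racks, of sizes $n_1$ and $n_2$. Fix $\tau\ge1$ and $\beta_e>0$. A newcomer in rack $h\in\{1,2\}$ downloads $\tau\beta_e$ units from each of $c_h$ nodes of its rack, and $\beta_e$ units from each of $d-c_h$ nodes of the other rack. Thus $0\le c_h<n_h$ and $0\le d-c_h\le n_{3-h}$.

In the notation of \cite{GPV}, $d_1=c_1$ and $d_2=d-c_1$, and the repair bandwidth in the first rack is $\gamma^1=\lambda\beta_e$ with $\lambda=d_1\tau+d_2$. For the second rack, the bandwidth formula in \cite{GPV} corresponds to $c_2=d_2$, while its incomes and its worked example correspond to $c_2=d_2-1$. Keeping $c_2$ as a parameter covers both conventions.

\begin{prop}
\label{prop:list}
There is a unique list $0\le L[0]\le\cdots\le L[k-1]$, independent of $\alpha$ and $\beta_e$, such that
\begin{equation}
\label{eq:mincut}
F(\alpha)=\sum_{j=0}^{k-1}\min\{L[j]\beta_e,\alpha\}\qquad\text{for all }\alpha\ge0 .
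\end{equation}
\end{prop}
\begin{demo}
By scaling, take $\beta_e=1$. A cut with $m$ storage arcs weighs $m\alpha+b$, where $b\ge0$ does not depend on $\alpha$. Reading $k$ original nodes gives a cut of weight $k\alpha$, so cuts with $m>k$ can be ignored. Reading $k$ newcomers and cutting their downloads gives a cut with $m=0$. Taking the infimum of $b$ for each $m$, we see that $F$ is a minimum of finitely many lines with slopes in $\{0,\ldots,k\}$, one of them horizontal, and that $F(0)=0$.

Hence the right derivative $F'$ is a nonincreasing step function with values in $\{0,\ldots,k\}$ that ends at $0$. Let $L[j]$ be the first point where $F'<k-j$. Then $F'(\alpha)=|\{j:\alpha<L[j]\}|$, and integrating gives (\ref{eq:mincut}). Conversely, differentiating (\ref{eq:mincut}) determines $L$.
\end{demo}

In \cite{GPV}, $L$ is defined as the sorted list of incomes, divided by $\beta_e$, of $k$ newcomers that minimize the mincut. Whenever one sequence of newcomers does this for all $\alpha$, its list satisfies (\ref{eq:mincut}), so it is the list above.

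\begin{theo}
\label{th:main}
Let $L$ be the list in (\ref{eq:mincut}), and put
$$g(i)=\sum_{j=0}^{i-1}L[j],\qquad f(i)=\frac{M}{L[i](k-i)+g(i)},$$
with $M/0=+\infty$. Then
\begin{equation}
\label{eq:threshold}
\alpha^*=\begin{cases}
\dfrac{M}{k}, & \beta_e\in[f(0),+\infty),\\[2ex]
\dfrac{M-g(i)\beta_e}{k-i}, & \beta_e\in[f(i),f(i-1)),\quad i=1,\ldots,k-1,
\end{cases}
\end{equation}
and no $\alpha$ suffices if $\beta_e<f(k-1)$. The restriction $\alpha\le\gamma^1$ can be met if and only if $\beta_e\sum_j\min\{L[j],\lambda\}\ge M$.
\end{theo}
\begin{demo}
Put $a=(M-g(i)\beta_e)/(k-i)$. Since $M/f(i-1)=L[i-1](k-i)+g(i)$, the condition on $\beta_e$ in (\ref{eq:threshold}) says exactly that
$$L[i-1]\beta_e<a\le L[i]\beta_e ,$$
where the left inequality is absent for $i=0$. Substituting in (\ref{eq:mincut}) gives $F(a)=g(i)\beta_e+(k-i)a=M$. For $\alpha<a$ we have $F(\alpha)\le g(i)\beta_e+(k-i)\alpha<M$. So $\alpha^*=a$.

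If $\beta_e<f(k-1)$, then $F\le g(k)\beta_e<M$. The last condition in the statement is $F(\gamma^1)\ge M$, and $F$ is nondecreasing.
\end{demo}

This substitution is a shortened form of the inversion carried out in \cite{Di,GPV2}. It uses only (\ref{eq:mincut}), so it applies to any sorted nonnegative list, including those of Section~\ref{sec:prev}. If $\lambda=L[i]$ for some $i$, the restriction becomes $\beta_e\ge f(i)$. This is the rule in \cite{GPV} of discarding the entries larger than $\lambda$.

\subsection*{The values of the list}

The proof of the threshold formula is complete, and we now evaluate $L$. A \emph{split} is a pair of integers $(k_1,k_2)$ with $k_1+k_2=k$ and $0\le k_h\le n_h$. Its \emph{labels} in rack $h$ are the $k_h$ integers $c_h,c_h-1,\ldots,c_h-k_h+1$. The \emph{surcharge} of a label $z$ is
$$\phi(z)=\max\{(\tau-1)z,\,-z\}.$$
Each split thus has a list of $k$ surcharges, which we sort in nondecreasing order.

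\begin{prop}
\label{prop:values}
Assume that $k-1\le c_1+c_2\le d$, as holds in both conventions of \cite{GPV} when $k\le d$. Among the surcharge lists of all splits, let $E$ have the least sum. Then
$$L[i]=d-k+1+i+E[i],\qquad i=0,\ldots,k-1 .$$
\end{prop}

The idea is to write each income as a term depending on its position plus a surcharge, and to minimize the two parts separately. For equal clusters, the ingredients of this decomposition appear in \cite[Lemmas 1 and 2]{WWLS}, taken there from \cite{WWL}. Bounding a cut through its $k$ earliest nodes is the argument of \cite{Di}; see also \cite{Er} for heterogeneous systems.

\begin{demo}
Take $\beta_e=1$ and, for $0\le i\le k$, put
$$W_i=(k-i)\alpha+\sum_{j=0}^{i-1}(d-k+1+j+E[j]).$$
The proposed list is nonnegative and increasing, so it turns the right side of (\ref{eq:mincut}) into $\min_iW_i$. We must show that $F=\min_iW_i$.

\emph{1) The list $E$ is smallest in every entry.} For a split, put $u_h=c_h-k_h+1$ and $w=\min\{u_1,u_2\}$. The sum $r=u_1+u_2=c_1+c_2+2-k$ is fixed, and $r\ge1$. An integer $z$ occurs as a label
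$$\mathbf 1_{z\ge w}+\mathbf 1_{z\ge r-w}-\mathbf 1_{z>c_1}-\mathbf 1_{z>c_2}$$
times. So the surcharge list depends only on $w$, which ranges over consecutive integers, and lowering $w$ by one replaces a label $r-w$ with $w-1$.

If $w\ge1$, this does not raise the surcharge, because $0\le w-1<r-w$. If $w=-t\le0$, it raises the surcharge exactly when $(t+1)/(r+t)>\tau-1$, and this quotient is nondecreasing in $t$. Therefore, as $w$ descends, the sorted lists first weakly decrease in every entry and then weakly increase. The list at the turning point is smallest in every entry, so it is $E$.

\emph{2) Every cut weighs at least some $W_i$.} Say that a node is \emph{behind} the cut if its vertex $v_{out}$ is on the side of $DC$. In each slot, keep the earliest node behind the cut, if there is one. At least $k$ nodes are kept, since the nodes read lie in distinct slots. Take the first $k$ of them in time order, with original nodes first.

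This sequence defines a split. A member in rack $h$, with $x$ predecessors in its rack and $y$ in the other, has position $p=x+y$ and label $z=c_h-x$. Suppose that its storage arc is not cut. Then its vertex $v_{in}$ is on the side of $DC$, so it is a newcomer. Its helpers behind the cut occupy distinct slots, each of which is the slot of a predecessor. Writing $s^+=\max\{s,0\}$, the cut arcs entering it therefore weigh at least
\begin{equation}
\label{eq:income}
\tau(c_h-x)^++(d-c_h-y)^+\ \ge\ \tau z^++d-c_h-y\ =\ (d-p)+\phi(z).
\end{equation}
Let $i$ be the number of such members. Their values $d-p$ are distinct integers, all at least $d-k+1$. By step 1, their surcharges total at least $E[0]+\cdots+E[i-1]$. The other $k-i$ members contribute $\alpha$ each, so the cut weighs at least $W_i$.

\emph{3) For each $i$, some cut weighs at most $W_i$.} We already have a cut of weight $W_0=k\alpha$, so let $i\ge1$. Take a split with list $E$, and mark $i$ labels of smallest surcharge. Since $u_1+u_2\ge1$, some rack $B$ has $u_B\ge1$. Call the other rack $A$. The function $\phi$ vanishes at $0$ and is monotone on each side of $0$. We can thus break ties so that the marks are on the lowest labels in any rack whose labels are all positive, and so that, if $A$ has the label $0$, its marked labels are consecutive and include $0$.

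In the latter case, delete the labels of $A$ below the marked ones. Extend $B$ downwards by the same number of labels, and slide its marks down to its lowest labels. We still have $u_A\le0$, hence $u_B\ge1$ and $k_B\le c_B<n_B$. So the result is a split, and no marked surcharge has grown. In all cases, the marks now lie on the lowest labels of each rack, and only marked labels of $A$ can be nonpositive.

Form a sequence of $k$ nodes in distinct slots. Start with $k-i$ original nodes, for the unmarked labels. Continue with newcomers for the marked labels of $B$, and then for those of $A$, in decreasing order within each rack. Let each newcomer use as many predecessors as possible as helpers, so that its income is the left side of (\ref{eq:income}). Its predecessors in the other rack have positive labels. Hence $y\le c_{3-h}\le d-c_h$, and equality holds in (\ref{eq:income}).

Let $DC$ read these $k$ nodes, and put on its side their vertices $v_{out}$ and the vertices $v_{in}$ of the newcomers. The newcomers have positions $k-i,\ldots,k-1$, so this cut weighs at most $W_i$.
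\end{demo}

Consider the worked example of \cite{GPV}, where $k=d=4$, $c_1=1$, $c_2=2$, $n_1=n_2=3$ and $\tau=2$. All three splits have the surcharge list $[0,1,1,2]$. Thus $L=[1,3,4,6]$, and
$$\alpha^*=\begin{cases}
M/4, & \beta_e\in[M/4,+\infty),\\
(M-\beta_e)/3, & \beta_e\in[M/10,M/4),\\
(M-4\beta_e)/2, & \beta_e\in[M/12,M/10),\\
M-8\beta_e, & \beta_e\in[M/14,M/12).
\end{cases}$$
The restriction $\alpha\le\gamma^1=5\beta_e$ keeps the part with $\beta_e\ge M/13$.

\subsection*{MSR and MBR points}

Assume that $k\le d$ and $c_2\in\{d_2-1,d_2\}$. The minimum storage regenerating (MSR) point is $\alpha=M/k$, $\beta_e=M/(kL[0])$. By Proposition~\ref{prop:values} and step 1 of its proof,
$$L[0]=d-k+1+(\tau-1)(\min\{c_1,c_2\}-k+1)^+ .$$
Under the restriction $\alpha\le\gamma^1$, the minimum bandwidth regenerating (MBR) point is
$$\beta_e=\frac{M}{\sum_{j}\min\{L[j],\lambda\}},\qquad \alpha=\min\{L[k-1],\lambda\}\,\beta_e .$$

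\section{Analysis}
\label{sec:an}

Throughout this section, $k\le d$ and $c_2\in\{d_2-1,d_2\}$. We first show why the values in \cite[Proposition 1]{GPV}, which are also used in \cite{GPV2,Pe}, have to be replaced.

Let $\tau>1$ and $k\ge d_1+2$. Each entry of that list is either at least $d_2$, or equal to $(d_2-i)\tau$ for some $i\le k-d_1-1$. So every entry exceeds $d-k+1$, and (\ref{eq:threshold}) would allow $\alpha=M/k$ for some $\beta_e<M/(k(d-k+1))$. Now let a single node of the first rack fail. Read the newcomer, its $d_1$ helpers in that rack, and $k-d_1-1$ of its other helpers. Cutting the storage arcs of these $k-1$ helpers and the remaining downloads gives the weight
$$(k-1)\alpha+(d-k+1)\beta_e<M .$$
In the example above, \cite{GPV} obtains $L=[2,3,4,5]$ and the point $(\alpha,\beta_e)=(M/4,M/8)$. At that point this cut weighs $7M/8$.

Choosing another sequence of newcomers does not always repair the argument. Change the example to $n_1=4$ and $\tau=3$. The split $(4,0)$ has total surcharge $5$, the others have at least $7$, and $L=[1,3,5,6]$. By (\ref{eq:income}), four incomes with total $15\beta_e$ must come from the split $(4,0)$, and they are then $6\beta_e,3\beta_e,3\beta_e,3\beta_e$. So $L$ is not the income list of any sequence. This is why Proposition~\ref{prop:list} obtains $L$ from $F$ itself.

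We finally compare the models. For $\tau=1$, a split without negative labels has zero surcharges, and we recover the basic model. Now let $\tau\ge1$ and $c_1\le c_2$. If $k\le d_1+1$, the split $(k,0)$ is optimal, and $L$ consists of the numbers $(d_1-x)\tau+d_2$ with $0\le x<k$, in agreement with \cite{Ak,GPV}.

If $k>d_1+1$, step 1 shows that some optimal split has the label $0$, and hence all of $0,\ldots,d_1$. The static list (\ref{eq:static}) is obtained by keeping the surcharges of these labels and setting the others to zero. So $L$ is at least the static list in every entry, and the rack threshold is at most the static one. The comparison made in \cite{GPV} survives in this form, but the two models have the same MSR point $(\alpha,\beta_e)$.

\section{Conclusions}
\label{sec:con}

The threshold formula of the rack model holds for all parameters once $L$ is the list that describes the mincut. Its proof needs only the integer slopes of the cuts and one substitution. The racks matter only for the values of $L$. We have computed these values when $k-1\le c_1+c_2\le d$, which covers the model of \cite{GPV} for $k\le d$ and corrects the values given there. Outside this range, for instance when $k=d+1$ and $c_2=d_2-1$, Theorem~\ref{th:main} still holds, but we give no explicit expression for the list.

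\begin{thebibliography}{9}

\bibitem{Di}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

\bibitem{Ak}
S.~Akhlaghi, A.~Kiani, and M.~Ghanavati, ``A fundamental trade-off between the download cost and repair bandwidth in distributed storage systems,'' in \emph{IEEE Int. Symp. on Network Coding (NetCod)}, 2010, pp.~1--6.

\bibitem{GPV}
B.~Gast\'on, J.~Pujol, and M.~Villanueva, ``A realistic distributed storage system that minimizes data storage and repair bandwidth,'' arXiv:1301.1549, 2013.

\bibitem{GPV2}
B.~Gast\'on, J.~Pujol, and M.~Villanueva, ``A realistic distributed storage system: the rack model,'' arXiv:1302.5657, 2013.

\bibitem{So}
J.~Sohn, B.~Choi, S.~W. Yoon, and J.~Moon, ``Capacity of clustered distributed storage,'' arXiv:1710.02821, 2017.

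\bibitem{WWL}
J.~Wang, T.~Wang, and Y.~Luo, ``Storage and repair bandwidth tradeoff for distributed storage systems with clusters and separate nodes,'' arXiv:1803.04725, 2018.

\bibitem{WWLS}
J.~Wang, T.~Wang, Y.~Luo, and K.~W. Shum, ``Capacity of distributed storage systems with clusters and separate nodes,'' arXiv:1901.03000, 2019.

\bibitem{Er}
T.~Ernvall, S.~El~Rouayheb, C.~Hollanti, and H.~V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' arXiv:1211.0415, 2012.

\bibitem{Pe}
J.~Pernas, C.~Yuen, B.~Gast\'on, and J.~Pujol, ``Non-homogeneous two-rack model for distributed storage systems,'' arXiv:1307.8201, 2013.

\end{thebibliography}

\end{document}
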